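# The Effective Mesh Size of the Discretely-Discontinuous Galerkin Coarse Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coarse grid of Edwards and Bridson uses polynomials of degree $p$ on subdomains of size $H$ in a mesh of size $h$. For elliptic problems of order $2q$, their error bound carries the factor $(H/h)^{q-1/2}$ at every degree. We consider conforming nodal elements on quasi-uniform meshes, regular subdomains, and $q+1\le p+1\le H/h$. For solutions in $H^s$ with $q\le s\le p+1$, we prove that the coarse error is $O(\ell^{s-q})$, uniformly in $p$, where
$$\ell=\frac H{p+1}\Big(\frac Hh\Big)^{\frac{q-1/2}{p+1-q}}.$$
A degree logarithmic in $H/h$ therefore removes the dependence on $H/h$. This holds for natural boundary conditions and for cubes with clamped faces. On other clamped polytopes, smoothness is measured after extension by zero, and $\ell$ gains a factor $O(\log(H/h))$.

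One fixed Lipschitz subdomain shape attains the rate $\ell^{s-q}$ whenever $(p+1)h/H$ and $(p+1)\ell$ are small. An L-shaped domain attains the logarithm over a range of degrees. We also prove a lower-order bound for clamped solutions with kinks between subdomains. On the cube, under similar smallness conditions, we determine the worst-case two-level Schwarz condition number as a function of $h$, $H$, $p$ and the overlap.

## 1 Introduction

Domain decomposition (DD) solvers for discretized elliptic problems need a coarse grid in order to scale. Aggregation provides one without a second mesh: a few global vectors are cut along the subdomain boundaries, and the pieces form the coarse basis. Each cut creates a jump across one fine element, and the energy of that jump grows as the mesh is refined.

Edwards and Bridson [1] proposed cutting all polynomials up to degree $p$, and called the result the discretely-discontinuous Galerkin (DDG) coarse grid. For a PDE of order $2q$, they proved
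$$\|u_h-u_0\|_A\le c\,H^{p+1-q}\big(1+(H/h)^{q-1/2}\big)\,|u|_{\widetilde W_\infty^{p+1}(\Omega)}.\tag{1}$$
Here $u_h$ interpolates a piecewise-smooth function $u$, $u_0$ is the coarse solution, and the seminorm is taken subdomain by subdomain. In (1), each extra degree requires another bounded derivative, and the power of $H/h$ never changes. The dependence on $H/h$ is one of the problems left open in [1]. Another is to express the condition number in terms of $H$, $h$, $p$, $q$ and the overlap $\delta$.

We show that degree in excess of the smoothness of $u$ can be spent on closing the jumps. For $u\in H^s(\Omega)$, the exponent of $H/h$ falls from $q-\frac12$ to
$$\big(q-\tfrac12\big)\,\frac{s-q}{p+1-q}.$$
With natural boundary conditions, or on a cube, the coarse grid behaves like a conforming mesh of the size $\ell$ given in the abstract. Once $p\ge q+\log(H/h)$, the error is $O((H/p)^{s-q})$ with a constant independent of $h$ and $p$. General clamped domains cost a logarithm and require a smooth extension by zero. For the piecewise-smooth functions of [1] on a clamped cube, the same degrees give an error $O(p^{-1/2})$, using only $q+1$ piecewise derivatives.

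We complement the estimate for smooth solutions with lower bounds on uniform grids. We then use both arguments to bound the condition number from above and below.

## 2 Related Work

The closest result is (1), and our Lemma 1 is the cut-element argument used to prove it. For piecewise constants and second-order problems, aggregation gives Schwarz condition numbers of order $H/h$; see Sala [2] and Sala, Shadid and Tuminaro [3].

Polynomial aggregation has recently been revisited for the Poisson problem. Polverino, Feder and Heltai [4] analyze it with a Jacobi smoother. Their bound contains a power of $H/h$ that does not decrease with the coarse degree. Badia and Manyer [5] use nonconforming discretizations on agglomerates as auxiliary spaces, and obtain bounds of order $(H/h)^3$ and $(H/h)^2$ for point and patch smoothers.

For discontinuous Galerkin fine problems, Antonietti, Houston and Smears [6] showed that the coarse degree divides the factor $H/h$ in non-overlapping Schwarz methods. Polytopic grids are treated in [7]. Our condition number bound with $q=1$ and minimal overlap is a conforming analogue of that result.

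Smooth coarse spaces avoid jumps altogether. We borrow the small-overlap argument developed for them by Dryja and Widlund [8]. Brenner [9] proved lower bounds in that setting, and Park [10] constructed such spaces for problems of any even order.

Several of our tools come from elsewhere. Melenk and Sauter [11] combined frequency splitting with a logarithmic degree for the Helmholtz equation. Kernels built by repeated convolution are classical [12]. Our lower bounds are instances of locking [13]. The interface in Section 5.3 was suggested by the fact, due to Diederich and Fornæss [14], that a real curve can be non-pluripolar, so that its values control polynomials with only exponential loss. We give an elementary discrete construction.

## 3 Preliminaries

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polytope, and write $\|\cdot\|_s$ for the norm of $H^s(\Omega)$. The PDE is given by a symmetric form
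$$a(u,v)=\sum_{|\alpha|,|\beta|\le q}\int_\Omega a_{\alpha\beta}D^\alpha u\,D^\beta v$$
with bounded coefficients, coercive on $V\subset H^q(\Omega)$. Thus $\|v\|_A=a(v,v)^{1/2}\simeq\|v\|_q$ on $V$. We allow three kinds of boundary condition.

- **(N)** $V=H^q(\Omega)$.
- **(C)** $\Omega=(0,1)^d$, and the normal derivatives of orders $0,\dots,q-1$ vanish on a chosen set of faces.
- **(D)** $V=H^q_0(\Omega)$.

In cases (N) and (C), put $V^s=V\cap H^s(\Omega)$. In case (D), $V^s$ consists of the functions whose extension by zero is in $H^s(\mathbb R^d)$, with that norm. For $q\le s<q+\frac12$ this is again $V\cap H^s(\Omega)$. We treat a fully clamped cube as case (C).

**Fine grid.** The space $V_h\subset V$ is a finite element space on a quasi-uniform, shape-regular mesh of size $h$. Its elements contain the polynomials $\mathbb P_k$ of total degree at most $k$, where $k\ge q$. The degrees of freedom $\lambda_\nu$ are values or scaled derivatives $h^{|\alpha|}D^\alpha$ at nodes $x_\nu$, with dual basis $\varphi_\nu$. Boundary conditions are imposed by deleting degrees of freedom that vanish on smooth members of $V$.

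Summing over the remaining ones gives the interpolant $I_hw=\sum_\nu\lambda_\nu(w)\varphi_\nu$. We assume that it is also defined on products of a smooth function and a member of $V_h$. Lagrange elements ($q=1$) and tensor-product Hermite elements (any $q$) are examples.

Fix an integer $r\ge k+1$ such that the $\lambda_\nu$ are bounded on $H^r$. For linear elements with $d\le3$ one can take $r=2$. We use the standard local interpolation and inverse estimates [15], including
$$\|w-I_hw\|_l\le C\sum_{j=k+1}^rh^{j-l}\|w\|_j\qquad(w\in V\cap H^r,\ 0\le l\le q).\tag{2}$$

**Subdomains.** Partition $\overline\Omega$ into measurable sets $\Omega_i$ of diameter at most $CH$, with at most $C$ of them meeting any ball of radius $H$. Let $\Gamma=\bigcup_i\partial\Omega_i$, which contains $\partial\Omega$, and let $\Gamma_\epsilon$ be its closed $\epsilon$-neighborhood. We assume
$$|\Gamma_\epsilon\cap B|\le C\epsilon\,t^{d-1}\quad\text{for all }\epsilon\ge h\text{ and all balls }B\text{ of radius }t\le H.\tag{3}$$
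Uniformly Lipschitz subdomains satisfy (3).

Throughout, $2h\le H\le1$ and $p+1\le H/h$. The constants $c$, $C$, and those implied by $\simeq$, may depend on the PDE, the domain, the element, the regularity constants and $s$. They never depend on $h$, $H$, $p$ or $\delta$.

| Quantity | Symbol |
|---|---|
| coarsening factor | $\rho=H/h$ |
| exponent of $\rho$ in (1) | $\gamma=q-\frac12$ |
| effective mesh size, for $p\ge q$ | $\ell=\rho^{\gamma/(p+1-q)}H/(p+1)$ |
| boundary factor, cases (N) and (C) | $\mu=1$ |
| boundary factor, case (D) | $\mu=\min\{p+1,\,1+\log\rho\}$ |

## 4 The Coarse Grid

Let $I_iw=\sum_{x_\nu\in\Omega_i}\lambda_\nu(w)\varphi_\nu$, so that $I_h=\sum_iI_i$. The DDG coarse space is
$$V_0=\Big\{\sum_iI_iP_i:\ P_i\in\mathbb P_p\Big\}.$$
In the matrix notation of [1] this is the range of $\mathbf R_0^{\mathrm T}$. The coarse solution $u_0$ associated with $u_h\in V_h$ is the $a$-orthogonal projection of $u_h$ onto $V_0$. The method is that of [1], unchanged.

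## 5 Coarse Grid Analysis

Our main result is the following bound.

**Theorem 1.** Let $p\ge q$, $q\le s\le p+1$ and $u\in V^s$. Let $u_h$ be the interpolant of $u$, with $s\ge r$, or its Galerkin approximation in $V_h$, with $s\le k+1$. Then
$$\|u_h-u_0\|_A\le C(\mu\ell)^{s-q}\|u\|_s .$$

The next bound allows kinks between subdomains, as (1) does.

**Theorem 2.** Let $V=H^q_0(\Omega)$ and $p\ge q$. Let $u\in V\cap W^q_\infty(\Omega)\cap H^{q+1}(\Omega\setminus\Gamma)$. For every $u_h\in V_h$,
$$\|u_h-u_0\|_A\le C\Big(\|u-u_h\|_q+(\mu\ell/H)^{1/2}\|u\|_{W^q_\infty}+\mu\ell\,|u|_{H^{q+1}(\Omega\setminus\Gamma)}\Big).$$
The first term can be dropped if $u_h$ is the Galerkin approximation.

For lower bounds we use a *model grid*. This is a uniform grid of spacing $h$, with all cells subdivided alike if at all, whose vertex values are among the degrees of freedom. We take $1/h$ and $1/H$ to be powers of two.

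**Theorem 3.** Let $s\ge q$ and $p\ge q$. On a model grid, the following hold for both the interpolant and the Galerkin approximation.

(a) In case (C), use the partition of Section 5.3, whose subdomain shape is Lipschitz and independent of $h$ and $p$. If $p+1\le c\rho$ and $(p+1)\ell\le c$, then some nonzero $u\in C_c^\infty(\Omega)$ has
$$\|u_h-u_0\|_A\ge c\,\ell^{s-q}\|u\|_s .$$

(b) In case (D), let $\Omega=(0,1)^d\setminus\{x_1\ge\frac12,\ x_2\le\frac12\}$ and $H\le\frac14$. Suppose one subdomain contains the cube
$$\{\tfrac12\le x_2\le\tfrac12+H,\ \ |x_j-\tfrac12|\le H/2\text{ for }j\ne2\}.$$
If $\rho\ge C$ and $\log\rho\le p\le\rho^{1/(4d+8)}$, then some nonzero $u\in C_c^\infty(\Omega)$ has
$$\|u_h-u_0\|_A\ge c\,(\mu\ell)^{s-q}\|u\|_s .$$

The formula for $\ell$ gives two thresholds as $\rho\to\infty$. The least degree with $\ell\le CH$ is asymptotic to $\gamma\log\rho/\log\log\rho$. The least degree with $\ell\le CH/(p+1)$, for $C>1$, is of order $\log\rho$.

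### 5.1 Error Bound for Smooth Solutions

We smooth $u$ on a length scale $t$ and then approximate the result by polynomials. A larger $t$ increases the smoothing error but decreases the jumps.

Let $B_i$ be a cube of side $CH$ containing all elements that meet $\Omega_i$. These cubes have bounded overlap. Put
$$\|e\|_{(i)}=\max_{0\le j\le r}H^j|e|_{W^j_\infty(B_i)},\qquad [w]_j=\big\||\xi|^j\hat w\big\|_{L^2(\mathbb R^d)}.$$

**Lemma 1.** For smooth $e$, $\ \|I_ie\|_q^2\le C\rho^{2\gamma}H^{d-2q}\|e\|_{(i)}^2$.

*Proof.* On an element that misses $\Gamma$, the function $I_ie$ is either zero or the full local interpolant of $e$. Its $W^q_\infty$ norm there is at most $CH^{-q}\|e\|_{(i)}$. Such elements occupy volume at most $CH^d$ in $B_i$.

On an element that meets $\Gamma$, we use $|\lambda_\nu(e)|\le C\|e\|_{(i)}$ to bound the same norm by $Ch^{-q}\|e\|_{(i)}$. By (3), these elements occupy volume at most $ChH^{d-1}$ in $B_i$. Integrating over both sets gives the claim. ∎

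**Lemma 2.** Let $1\le N\le p+1$ and $w\in H^{N+r+d}(\mathbb R^d)$. There are $P_i\in\mathbb P_p$ with
$$\Big(\sum_iH^d\|w-P_i\|_{(i)}^2\Big)^{1/2}\le\Big(\frac{CH}{p+1}\Big)^N\big([w]_N+H^{r+d}[w]_{N+r+d}\big).$$

*Proof.* The scaled Sobolev inequality and bounded overlap give
$$\sum_iH^d\|f\|_{L^\infty(B_i)}^2\le C\int(1+H|\xi|)^{2d}|\hat f|^2.\tag{4}$$
Let $T_if$ be the Taylor polynomial of degree $p$ at the center of $B_i$. For $j\le\min\{r,p+1\}$,
$$H^j|f-T_if|_{W^j_\infty(B_i)}\le\frac{(CH)^{p+1}}{(p+1-j)!}\max_{|\alpha|=p+1}\|D^\alpha f\|_{L^\infty(B_i)},$$
and $(p+1-j)!\ge(c(p+1))^{p+1}$. Apply (4) to these derivatives, of which there are at most $d^{p+1}$. If $p+1<j\le r$, then $p$ is bounded and the $j$th derivatives of $T_if$ vanish, so we apply (4) directly to those of $f$. Together these give a constant $C_1$ with
$$\sum_iH^d\|f-T_if\|_{(i)}^2\le\int\Big(\frac{C_1H|\xi|}{p+1}\Big)^{2p+2}(1+H|\xi|)^{2(r+d)}|\hat f|^2.\tag{5}$$

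Split $w=w'+w''$, where $w'$ contains the frequencies with $C_1H|\xi|\le p+1$, and take $P_i=T_iw'$. In (5) for $w'$, the exponent $2p+2$ can be lowered to $2N$. For $w''$, apply (4) to its derivatives up to order $r$. Then insert the factor $(C_1H|\xi|/(p+1))^{2N}$, which is at least one on its spectrum. Adding the two estimates proves the lemma. ∎

The smoothed function must also satisfy the boundary conditions. This is the source of the factor $\mu$.

**Lemma 3.** Let $N\ge s\ge q$ with $N$ an integer. Put $\bar\mu=1$ in cases (N) and (C), and $\bar\mu=N$ in case (D). For $u\in V^s$ and $t>0$, there is $w\in\bigcap_jH^j(\mathbb R^d)$ with $w|_\Omega\in V$ such that, for integers $j$,
$$\|u-w\|_j\le Ct^{s-j}\|u\|_s\quad(0\le j\le s),\qquad\|w\|_j\le Ct^{s-j}\|u\|_s\quad(s\le j\le r),\tag{6}$$
$$[w]_j\le(C\bar\mu/t)^j\,t^s\|u\|_s\qquad(s\le j\le N+r+d).\tag{7}$$
The constants are independent of $N$ and $t$.

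*Proof.* If $t\ge c$, take $w=0$. We may therefore assume that $t$ is small.

*Case (N).* Let $Eu\in H^s(\mathbb R^d)$ be a bounded extension. Let $w_0$ be its Fourier truncation to $[-1/t,1/t]^d$. Plancherel's theorem gives (6) and (7) for $w=w_0$.

*Case (C).* Construct $E$ by higher-order reflection, one coordinate at a time, and define $w_0$ as before. If the face $x_j=b$ is clamped, with $b\in\{0,1\}$, then $\partial_j^nEu$ vanishes on that entire hyperplane for $n<q$. Apply the trace inequality $\|f\|_{L^2(x_j=b)}^2\le2\|f\|_{L^2}\|\partial_jf\|_{L^2}$ to $f=\partial_j^n(w_0-Eu)$. This gives
$$\|\partial_j^nw_0\|_{L^2(x_j=b)}\le Ct^{s-n-1/2}\|u\|_s.\tag{8}$$

Choose Schwartz functions $\phi_n$ on $\mathbb R$ with spectrum in $[-1,1]$ and $\phi_n^{(l)}(0)=\delta_{nl}$ for $n,l<q$. The matrix of scaled Hermite data of the functions $\phi_n((x-b)/t)$ at $0$ and $1$ is $I+O(t)$. Inverting it gives functions $\psi_{b,n}$ with spectrum in $[-1/t,1/t]$ and
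$$\psi_{b,n}^{(l)}(b')=\delta_{bb'}\delta_{nl},\qquad\|\psi_{b,n}\|_{L^2}\le Ct^{n+1/2}.$$
Define
$$S_jf=\sum_{b,\,n<q}\psi_{b,n}(x_j)\,\partial_j^nf|_{x_j=b},$$
where $b$ runs over the clamped faces normal to the $j$th axis.

On $L^2$ functions with spectrum in $[-1/t,1/t]^d$, the $S_j$ commute and preserve the spectral condition. The trace inequality shows that they are uniformly bounded there. Hence $w=\prod_j(I-S_j)w_0$ satisfies all the boundary conditions, and (8) gives
$$\|w-w_0\|_{L^2}\le C\sum_j\|S_jw_0\|_{L^2}\le Ct^s\|u\|_s .$$
Each derivative of $w-w_0$ costs at most a factor $\sqrt d/t$, so (6) and (7) follow.

*Case (D).* Extend $u$ by zero. Since $\Omega$ is Lipschitz, a fixed smooth partition of unity reduces us to the following situation. There is an open convex cone such that $x+y\in\Omega$ for all $x\in\operatorname{supp}u$ and all $y$ in the cone with $|y|\le c$.

Let $\eta$ be a smooth probability density supported in a closed ball inside this cone. With $M=N+r+d$ and $n=\lceil s\rceil$, define
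$$\hat G(\xi)=\hat\eta(\xi)\,\hat\eta(\xi/M)^M,\qquad\hat K=1-(1-\hat G)^n,$$
where the transform is normalized by $\hat\eta(0)=1$. The kernel $K$ is a combination of the first $n$ convolution powers of the probability density $G$. By convexity, $G$ and $K$ are supported in a compact subset of the cone that is independent of $M$.

Therefore $w=t^{-d}K(\cdot/t)*u$ belongs to $C_c^\infty(\Omega)$. Moreover,
$$|1-\hat K(\xi)|\le C\min\{1,|\xi|\}^n,\qquad|\hat K(\xi)|\le C|\hat\eta(\xi)|\min\{1,CM/|\xi|\}^M .$$
By Plancherel's theorem, the first inequality gives the first part of (6), and the rapid decay of $\hat\eta$ gives the second part. Finally, $|\xi|^{j-s}|\hat K(t\xi)|\le C(CM/t)^{j-s}$ for $s\le j\le M$, which gives (7). ∎

We now combine the three lemmas. For $q\le s\le p+1$ and a parameter $\tau\ge1$, set
$$N=\min\{p+1,\lceil s+\log\rho\rceil\},\qquad t=C_*\bar\mu\tau\frac H{p+1},\tag{9}$$
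where $C_*\ge1$ is a constant chosen below. Then $\bar\mu\le C\mu$ and $h\le t\le C_*\tau H$. Since $p+1\le\rho$, we also have $p+1\le e^N$.

Take $w$ from Lemma 3 and the $P_i$ from Lemma 2. By (7), the right side of Lemma 2 is at most
$$\Big(\frac C{C_*\tau}\Big)^N\big(1+C(p+1)^{r+d}\big)t^s\|u\|_s\le\tau^{-N}t^s\|u\|_s ,$$
provided $C_*$ is large enough. Put $v=\sum_iI_iP_i\in V_0$ and $y_i=I_i(w-P_i)$. Lemma 1 now gives
$$I_hw=v+\sum_iy_i,\qquad\Big(\sum_i\|y_i\|_q^2\Big)^{1/2}\le C\rho^\gamma H^{-q}\tau^{-N}t^s\|u\|_s.\tag{10}$$
If $s\le k+1$, then (2), (6) and $h\le t$ also give
$$\|u-I_hw\|_l\le Ct^{s-l}\|u\|_s\qquad(0\le l\le q).\tag{11}$$

*Proof of Theorem 1.* We first note that $\|u_h-I_hw\|_A\le Ct^{s-q}\|u\|_s$. For the Galerkin approximation this follows from (11). For the interpolant it follows from (6) and from (2) applied to $u-w$.

Since $N>q$, we may choose $\tau=\rho^{\gamma/(N-q)}$. Then
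$$\begin{aligned}
\|u_h-u_0\|_A&\le\|u_h-I_hw\|_A+\Big\|\sum_iy_i\Big\|_A&&\text{comparison with }v\\
&\le C\big(t^{s-q}+\rho^\gamma H^{-q}\tau^{-N}t^s\big)\|u\|_s&&\text{bounded overlap and (10)}\\
&\le Ct^{s-q}\big(1+\rho^\gamma\tau^{q-N}\big)\|u\|_s&&t\le C_*\tau H\\
&\le Ct^{s-q}\|u\|_s&&\text{choice of }\tau.
\end{aligned}$$
If $N=p+1$, then $\tau=\rho^{\gamma/(p+1-q)}$. Otherwise $N-q\ge\log\rho$, so $\tau\le e^\gamma$. In both cases $t\le C\mu\ell$. ∎

Condition (3) entered only through Lemma 1. Without it, the same proof works with $\gamma$ replaced by $q$. For $p\ge q+\log\rho$, Theorem 1 therefore needs no regularity of the subdomain boundaries.

### 5.2 Error Bound for Piecewise-Smooth Solutions

*Proof of Theorem 2.* Any $u_h$ differs from the Galerkin approximation by at most $\|u-u_h\|_A$ in energy. It therefore suffices to treat the Galerkin case. There the map $u\mapsto u_h-u_0$ is linear and does not increase energy.

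Let $t=\mu\ell$ and
$$\omega=(t/H)^{1/2}\|u\|_{W^q_\infty}+t\,|u|_{H^{q+1}(\Omega\setminus\Gamma)}.$$
If $t\ge cH$, the claim follows from $\|u\|_q\le C\omega$. Otherwise, extend $u$ by zero and consider a translation $y$ with $|y|\le Ct$.

Outside $\Gamma_{Ct}$, the segment from $x$ to $x+y$ misses $\Gamma$, so we can integrate the derivatives of order $q+1$ along it. The set $\Gamma_{Ct}$ has volume at most $Ct/H$ by (3), and there we use the $W^q_\infty$ bound. Hence
$$\|u(\cdot+y)-u\|_{H^q(\mathbb R^d)}\le C\omega .$$

Split $u$ as in case (D) of Lemma 3. Each piece satisfies the same translation estimate. Convolve each piece with its kernel $t^{-d}\eta(\cdot/t)$, and let $\tilde u\in C_c^\infty(\Omega)$ be the sum. Since $\int\eta=1$ and $\int\nabla\eta=0$, we obtain
$$\|u-\tilde u\|_q+t\|\tilde u\|_{q+1}\le C\omega .$$
Apply Theorem 1 with $s=q+1$ to $\tilde u$, and bound the contribution of $u-\tilde u$ by its energy. ∎

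### 5.3 Lower Bound Using a Lipschitz Interface

Write $\Delta_{L,j}$ for the forward difference with step $L$ in direction $j$. On a model grid, every $v\in V_h$ satisfies
$$\sum_x|\Delta_{h,j}^qv(x)|^2\le Ch^{2q-d}\|v\|_q^2,\tag{12}$$
where the sum runs over vertices whose stencil lies in $\overline\Omega$. This follows from scaling and equivalence of norms on a patch of $q$ cells, because $\Delta_{h,j}^q$ annihilates $\mathbb P_{q-1}$.

For $L=nh$, factoring the difference operator gives
$$\Delta_{L,j}^qv(x)=\sum_{l=0}^{q(n-1)}c_l\,\Delta_{h,j}^qv(x+lhe_j),\qquad0\le c_l\le n^{q-1},\quad\sum_lc_l=n^q.\tag{13}$$

**The interface.** We construct a graph on which a polynomial cannot be small unless it is small nearby as well. For $m\ge0$, let $Y_m$ consist of the numbers $y=\sum_{i=1}^{2m}d_i4^{-i}$ with digits $d_i\in\{0,1\}$. Let $y^*$ be the part of this sum with $i$ even. Put $J_m=16^{-m}[\frac12,\frac34]$, and define
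$$g=y^*\quad\text{on }y+J_m\qquad(m\ge0,\ y\in Y_m).$$

Consider two of these intervals, belonging to $y\in Y_m$ and $y'\in Y_{m'}$ with $m\le m'$.

- Suppose the digits first differ at a place $i\le2m$. Everything after that place, including the offset in $J_m$ or $J_{m'}$, contributes between $0$ and $\frac344^{-i}$. The intervals are thus at least $\frac144^{-i}$ apart, while the values of $g$ differ by at most $\frac{16}{15}4^{-i}$.
- Otherwise $m'>m$, and the digits of $y'$ extend those of $y$. Then $y'+J_{m'}\subset y+16^{-m}[0,\frac{23}{64}]$. The intervals are at least $\frac9{64}16^{-m}$ apart, while the values differ by at most $\frac1{15}16^{-m}$.

So the intervals are disjoint, and $g$ extends to a 5-Lipschitz function $g:[0,1]\to[0,\frac1{15}]$.

Cut the unit cube along the planes $x_j\in H\mathbb Z$ for $j\ge2$. In each row $bH\le x_2<(b+1)H$, also cut along the surfaces
$$x_1=aH+Hg(x_2/H-b),\qquad a=1,\dots,1/H-1.$$
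Points on these surfaces belong to the subdomain on their left. This partition satisfies the assumptions of Section 3 with constants depending only on $d$.

**Lemma 4.** Let $\rho\ge64(p+1)^4$ be a power of two. Let $Z$ be the set of points $(g(y),y)$, $0<y<1$, that lie in $(\rho^{-1}\mathbb Z)^2$. For every bivariate $Q\in\mathbb P_p$ and $R\ge1$,
$$\max_{[-R,R]^2}Q^2\le C^{p+1}R^{2p}\rho^{-1}\sum_ZQ^2 .$$

*Proof.* Choose $n=2^m$ with $p+1\le n<2(p+1)$. Let $D$ be the set of the $n$ numbers $\sum_{j=1}^md_j16^{-j}$ with $d_j\in\{0,1\}$.

Fix a point of $D$. Exactly $2^{m-j}$ other points first differ from it at place $j$, and each is at distance at least $16^{-j}/2$. The product of its distances to all other points is therefore at least $512^{-n}$. It follows that the Lagrange polynomials of $D$ are bounded by $512^n$ on $[0,1]$.

Fix $\sigma\in J_m\cap\rho^{-1}\mathbb Z$ and put $\tilde Q(z_1,z_2)=Q(z_1,z_1+4z_2+\sigma)$. The values of $\tilde Q$ on $D\times D$ are the values of $Q$ at the points $(y^*,y+\sigma)\in Z$, $y\in Y_m$. Tensor-product interpolation bounds $\tilde Q$ on $[0,1]^2$ by $C^{p+1}$ times the largest of them in absolute value. Chebyshev's growth bound, applied along lines through the center of that square, then gives
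$$\max_{[-R,R]^2}Q^2\le C^{p+1}R^{2p}\sum_{y\in Y_m}Q(y^*,y+\sigma)^2 .$$
There are at least $\rho/(4n^4)$ choices of $\sigma$, and they use disjoint subsets of $Z$. Averaging over $\sigma$ proves the lemma. ∎

**The test function.** Fix $\beta\in C_c^\infty(-\frac12,\frac12)$ with $\beta=1$ on $[-\frac14,\frac14]$. Let $R$ be $\frac12$ or a positive integer, with $RH\le c$, and assume $p+1\le c\rho$. Let $L$ be the largest multiple of $h$ with $(p+3)L\le RH$, so that $L\simeq RH/(p+1)$. With $z=\frac12+\frac H4+L$, define
$$u^{(n)}(x)=\sum_{l=0}^n(-1)^l\binom nl\beta\Big(\frac{x_1-z}L-l\Big)\prod_{j\ge2}\beta\Big(\frac{x_j-1/2}L\Big),\qquad u=u^{(p+1)}.$$
In the variable $x_1$, the support of $u$ lies in $\frac12+\frac H4+[0,RH]$. The bumps have disjoint supports, so scaling and (2) give
$$\|u\|_s\le CL^{-s}\|u\|_0,\qquad\|u-I_hu\|_q\le C\frac hLL^{-q}\|u\|_0,\qquad\|I_hu\|_q\le CL^{-q}\|u\|_0.\tag{14}$$

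A *line* will mean a line of vertices parallel to $e_1$. A *strip* consists of the $\rho$ lines in one row that share the coordinates $x_3,\dots,x_d$. For a set $X$ of vertices, write $\langle f,f'\rangle_X=\sum_Xff'$ and let $|\cdot|_X$ be the associated norm. On each line, $u$ is orthogonal to $\mathbb P_p$, because $\Delta_{L,1}^{p+1}$ annihilates $\mathbb P_p$.

**Lemma 5.** Let $X$ be a union of lines, at most $n_X$ from each strip, and let $v\in V_0$. If $R=\frac12$, then $\langle u,v\rangle_X=0$. If $R\ge1$ and $\rho\ge64(p+1)^4$, then
$$|\langle u,v\rangle_X|\le(CR)^{p+1}n_X^{1/2}h^{q-d/2}\|v\|_q\,|u|_X .$$

*Proof.* If $R=\frac12$, the support of $u$ on each line lies in one subdomain, where $v$ is a polynomial. This gives the first claim.

For $R\ge1$, fix a strip that meets the support of $u$. Let $\mathcal E$ be the sum of $|\Delta_{h,1}^qv|^2$ over the strip. Let $Q_a(x_1,x_2)$ be the difference of the polynomials defining $v$ on the two sides of interface $a$.

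If $x$ is a vertex on that interface, the next $p+1$ vertices on its line belong to the subdomain on the right. Hence $Q_a(x)=\pm\Delta_{h,1}^{p+1}v(x)$, and
$$Q_a(x)^2\le4^{p+1}\sum_{l=0}^{p+1-q}|\Delta_{h,1}^qv(x+lhe_1)|^2 .$$
No term on the right is used twice as $a$ and $x$ vary.

At most $R+2$ interfaces cross the $x_1$-range of $u$. Over that range, $v$ differs from a single polynomial $P$ by partial sums of the $Q_a$. Lemma 4, scaled by $H$, and the Cauchy–Schwarz inequality give
$$|v-P|^2\le(CR)^{2p+1}\rho^{-1}\mathcal E$$
at every vertex of the strip in that range.

Each line has at most $R\rho+1$ such vertices, and $u$ is orthogonal to $P$ on it. Thus
$$|\langle u,v\rangle_{\rm line}|\le(CR)^{p+1}\mathcal E^{1/2}|u|_{\rm line}.$$
Sum over the lines of $X$, and apply Cauchy–Schwarz and (12). ∎

*Proof of Theorem 3(a).* First let $u_h=I_hu$. Take $X$ to be all vertices, so that $n_X=\rho$ and $h^{d/2}|u|_X\simeq\|u\|_0$. By (14), $\|u_0\|_q\le CL^{-q}\|u\|_0$. When $R\ge1$ and $\rho\ge64(p+1)^4$, Lemma 5 gives
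$$|\langle u,u_0\rangle_X|\le(CR)^{p+1}\rho^{1/2}(h/L)^q|u|_X^2\le(C_0R)^{p+1-q}\rho^{-\gamma}|u|_X^2 ,$$
for some $C_0\ge1$. Here we used $p\ge q$ to absorb the remaining factors into $C_0^{p+1-q}$.

Put $T=\rho^{\gamma/(p+1-q)}$. If $T$ exceeds a sufficiently large constant, then $\rho\ge64(p+1)^4$, and we take $R=\lfloor T/(2C_0)\rfloor$. Otherwise we take $R=\frac12$. In both cases $L\simeq\ell$, $RH\le(p+1)\ell$, and $|\langle u,u_0\rangle_X|\le\frac12|u|_X^2$. With $e=u_h-u_0$,
$$\begin{aligned}
\tfrac12|u|_X^2&\le\langle u,e\rangle_X=\big|\langle u^{(p+1-q)},\Delta_{L,1}^qe\rangle_X\big|&&\text{summation by parts}\\
&\le CL^qh^{-d/2}\|e\|_q\,|u^{(p+1-q)}|_X&&\text{by (12) and (13)}\\
&\le CL^qh^{-d/2}\|e\|_q\,|u|_X&&\textstyle\sum_l\binom nl^2\text{ increases with }n.
\end{aligned}$$
Therefore $\|e\|_A\ge cL^{-q}\|u\|_0\ge cL^{s-q}\|u\|_s$.

By (14), passing to the Galerkin approximation changes the error by at most $C(h/L)L^{-q}\|u\|_0$. This is less than half of the lower bound once $(p+1)/\rho$ is small enough. ∎

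### 5.4 Lower Bound at a Re-entrant Edge

A coarse polynomial must be small on a clamped face. At a re-entrant edge the plane of that face continues into $\Omega$, and we show that the polynomial's $q$th differences along it stay small over a distance of order $H\log\rho/p$.

*Proof of Theorem 3(b).* Let $f\in\mathbb P_p$, and consider an $n$-dimensional grid box with sides comparable to $H$. By Markov's inequality, $|f|\ge\frac12\max|f|$ on a sub-box of side $cH/p^2$. Since $p^2\le c\rho$,
$$\max f^2\le C(p^2/\rho)^n\sum_{\text{vertices}}f^2,\tag{15}$$
even if the vertices of one face are omitted.

Let $v\in V_0$, and let $P$ be its polynomial on the given subdomain. Put $f_j=\Delta_{h,j}^qP$ and $\Theta=H^{-d/2}h^q\|v\|_q$. The right side of (12) is then $C\rho^d\Theta^2$. Define
$$U=\{\tfrac12\le x_2\le\tfrac12+\tfrac H2,\ |x_j-\tfrac12|\le\tfrac H4\text{ for }j\ne2\},\qquad F=U\cap\{x_2=\tfrac12,\ x_1\ge\tfrac12\}.$$
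At vertices of $U$ with $x_2>\frac12$ we have $f_j=\Delta_{h,j}^qv$. So (15) gives $|f_1|,|f_2|\le Cp^d\Theta$ on $U$.

At vertices of $F$ we have $v=0$, and hence $|P|=|f_2-\Delta_{h,2}^qv|$. As $p^{2d}\le\rho$, this gives $\sum_FP^2\le C\rho^d\Theta^2$. By (15), $|P|\le Cp^d\rho^{1/2}\Theta$ on $F$. Markov's inequality now yields
$$|f_1|\le C(p^2/\rho)^qp^d\rho^{1/2}\Theta\le C\rho^{-1/4}\Theta\quad\text{on }F\cap\{x_1\le\tfrac12+\tfrac H8\}.$$

Restrict $f_1$ to a segment parallel to $e_1$ in the bottom face of $U$, with $x_1=\frac12+yH/4$, and call the result $f(y)$. Then $|f|\le Cp^d\Theta$ on $[-1,1]$ and $|f|\le C\rho^{-1/4}\Theta$ on $[0,\frac12]$.

Let $2\le n\le p$. Bernstein's ellipse bound and Cauchy's estimate on circles of radius $n/p$ give $|f^{(n)}|/n!\le(Cp/n)^np^d\Theta$ on $[-\frac12,\frac12]$. Interpolating $f$ at $n$ equally spaced points of $[0,\epsilon]$, with $\epsilon\le\frac12$, we obtain
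$$|f|\le\big(C^n\rho^{-1/4}+(Cp\epsilon/n)^np^d\big)\Theta\quad\text{on }[-\epsilon,0].$$
Choose $n=\lfloor c_1\log\rho\rfloor$ with $c_1$ so small that $C^n\le\rho^{1/8}$. Then choose $\epsilon=c_2n/p$ with $c_2$ so small that $(Cc_2)^n\le\rho^{-1}$. This gives
$$|f|\le C\rho^{-1/8}\Theta\quad\text{on }[-\epsilon,0].\tag{16}$$

Let $L$ be the largest multiple of $h$ with $(q+2)L\le\epsilon H/4$. Then $L\simeq H\log\rho/p\simeq\mu\ell$. Take
$$u(x)=\prod_j\beta\big((x_j-z_j)/L\big),\qquad z=\big(\tfrac12-(q+1)L,\tfrac12,\dots,\tfrac12\big),$$
so that $u\in C_c^\infty(\Omega)$ and $\|u\|_s\le CL^{d/2-s}$. Apply (16) to $v=u_0$, with $u_h=I_hu$. Here $\Theta\le C(h/L)^q$, since $L\le H$.

Let $X$ be the set of vertices with $x_2=\frac12$ and $|x-z|_\infty\le L/4$. On $X$ we have $|\Delta_{L,1}^qu|=1$, whereas (13) and (16) give $|\Delta_{L,1}^qu_0|\le C\rho^{-1/8}\le\frac12$.

Put $e=u_h-u_0$ and $\phi=\Delta_{L,1}^qe$, which is piecewise polynomial on the mesh. Let $U'$ be the cube of side $L$ resting on the plane $x_2=\frac12$ with its bottom face centered at $z$. The inverse and trace inequalities give
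$$cL^{d-1}\le h^{d-1}|\phi|_X^2\le C\big(L^{-1}\|\phi\|_{L^2(U')}^2+L\|\partial_2\phi\|_{L^2(U')}^2\big)\le CL^{2q-1}\|e\|_q^2 .$$
The last step uses $\|\phi\|_{L^2(U')}\le L^q\|\partial_1^qe\|_0$ and $\|\partial_2\phi\|_{L^2(U')}\le2L^{q-1}\|\partial_1^{q-1}\partial_2e\|_0$.

Hence $\|e\|_A\ge cL^{d/2-q}\ge cL^{s-q}\|u\|_s$. The Galerkin case follows as in part (a), because $h/L$ is small. ∎

## 6 Domain Decomposition

For $h\le\delta\le H$, let $V_i$ be spanned by the $\varphi_\nu$ with $\operatorname{dist}(x_\nu,\Omega_i)\le\delta$. We also allow minimal overlap, which uses only the nodes in $\Omega_i$, and count it as $\delta=h$.

Let $\Pi_i$ be the energy projection onto $V_i$, for $i=0,\dots,n$. The additive Schwarz operator is $\Pi=\sum_i\Pi_i$. The symmetric multiplicative operator used in [1] is $I-W^*W$, where $W=(I-\Pi_0)(I-\Pi_n)\cdots(I-\Pi_1)$.

These two operators are spectrally equivalent, by a standard argument (see [16]). Let $w_i$ be the correction subtracted at step $i$ when $W$ is applied to $u$. Then
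$$a\big((I-W^*W)u,u\big)=\sum_i\|w_i\|_A^2,\qquad\Pi_iu=w_i+\Pi_i\sum_{j\text{ before }i}w_j .$$
Bounded overlap gives $a(\Pi u,u)=\sum_i\|\Pi_iu\|_A^2\le C\sum_i\|w_i\|_A^2$. Conversely,
$$2\sum_ia(w_i,\Pi_iu)=\sum_i\|w_i\|_A^2+\Big\|\sum_iw_i\Big\|_A^2,$$
so Cauchy–Schwarz gives $\sum_i\|w_i\|_A^2\le4a(\Pi u,u)$.

Bounded overlap also gives $1\le\lambda_{\max}(\Pi)\le C$. By the usual characterization of $\lambda_{\min}(\Pi)$ [17, Lemma 2.5], the condition number $\kappa$ of either method satisfies
$$\kappa\simeq\max_{0\ne u\in V_h}\ \min\Big\{\sum_{i\ge0}\frac{\|v_i\|_q^2}{\|u\|_q^2}:\ u=\sum_{i\ge0}v_i,\ v_i\in V_i\Big\}.\tag{17}$$

### 6.1 Condition Number

Define
$$\ell_\delta=\frac H{p+1}\Big(\frac\delta h\Big)^{\gamma/(p+1)},\qquad\Phi(t)=1+\Big(\frac t\delta\Big)^{2q-1}\Big(1+\frac tH\Big).$$

**Theorem 4.** Let $p\ge q-1$. Then $\kappa\le C\,\Phi(\mu\ell_\delta)$. In case (C), with a model grid and the partition of Section 5.3, we also have $\kappa\ge c\,\Phi(\ell_\delta)$, provided $p+1\le c\rho$ and $(p+1)\ell_\delta\le c$.

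*Proof of the upper bound.* We need the estimate
$$\|f\|_{L^2(\Omega\cap\Gamma_\epsilon)}^2\le C\epsilon\,\|f\|_0\big(\|f\|_1+H^{-1}\|f\|_0\big)\qquad(\epsilon\ge h).\tag{18}$$
It follows from a theorem of Meyers and Ziemer [18]: if a measure $\sigma$ gives every ball of radius $t$ mass at most $Mt^{d-1}$, then $\int|f|\,d\sigma\le C_dM\int|\nabla f|$ for $f\in C_c^\infty(\mathbb R^d)$.

By (3), this applies to $\epsilon^{-1}$ times Lebesgue measure on $\Gamma_\epsilon\cap B$, for any ball $B$ of radius $H$. Extend $f$ boundedly in both $L^2$ and $H^1$, and multiply $f^2$ by a partition of unity at scale $H$. Applying the theorem to each piece, by density, and summing gives (18).

Let $u\in V_h$, and use (9)–(11) with $s=q$ and $\tau=(\delta/h)^{\gamma/N}$. Either $N=p+1$ or $\tau\le e^\gamma$, so $t\le C\mu\ell_\delta$. With $z=u-I_hw$ we have $u=v+\sum_iy_i+z$, where
$$\sum_i\|y_i\|_q^2\le C\Big(\frac t\delta\Big)^{2q-1}\frac tH\|u\|_q^2,\qquad\|z\|_l\le Ct^{q-l}\|u\|_q\quad(0\le l\le q).$$
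It follows that $\|v\|_q^2\le C\Phi(t)\|u\|_q^2$. Since $y_i\in V_i$, it remains to split $z$.

Let $\chi$ be a standard mollifier of radius $\delta$, and put $\theta_i=(\chi*1_{\Omega_i})/(\chi*1_\Omega)$. The denominator is at least $c$ on $\overline\Omega$, because $\Omega$ is Lipschitz. Thus $\sum_i\theta_i=1$ and $|D^j\theta_i|\le C\delta^{-j}$ for $j\le r$, and each $\theta_i$ is locally constant outside $\Gamma_\delta$.

The functions $z_i=I_h(\theta_iz)$ lie in $V_i$ and sum to $z$. Local interpolation estimates, the product rule and inverse estimates give
$$\sum_i\|z_i\|_q^2\le C\|z\|_q^2+C\sum_{l<q}\delta^{-2(q-l)}\|D^lz\|_{L^2(\Omega\cap\Gamma_{C\delta})}^2 .$$
For minimal overlap take $z_i=I_iz$ instead. The same inequality then follows from an inverse estimate on the elements that meet $\Gamma$.

By (18), the term with index $l$ is at most
$$C(t/\delta)^{2(q-l)-1}(1+t/H)\|u\|_q^2\le C\Phi(t)\|u\|_q^2 .$$
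Inserting $v_0=v$ and $v_i=y_i+z_i$ into (17) proves the bound. ∎

*Proof of the lower bound.* Use the test function $u$ of Section 5.3. Let $X$ consist of the vertices with $x_2\in H\mathbb Z$, so that $n_X=1$. Counting the planes that meet the bump in $x_2$ gives
$$h^{d-1}|u|_X^2\simeq L^{-1}(1+L/H)\|u\|_0^2.\tag{19}$$

Put $T=(\delta/h)^{\gamma/(p+1)}$. If $T$ exceeds a sufficiently large constant, then $\rho\ge64(p+1)^4$, and we take $R=\lfloor T/C\rfloor$ with $C\ge1$ from Lemma 5. Otherwise we take $R=\frac12$. In both cases $L\simeq\ell_\delta$, and every $v_0\in V_0$ satisfies
$$|\langle u,v_0\rangle_X|\le(\delta/h)^\gamma h^{q-d/2}\|v_0\|_q|u|_X.\tag{20}$$

Now let $v_i\in V_i$ with $i\ge1$, and let $\delta'\in(\delta,2\delta]$ be a multiple of $h$. A vertex $x\in X\cap\operatorname{supp}u$ is never interior to the row containing $\Omega_i$. Steps of length $\delta'$ from $x$ in the $x_2$ direction, away from that row, therefore land on zeros of $v_i$. Since $H\le c$, the first $q$ steps stay in the cube.

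Thus $v_i(x)$ is, up to sign, a $q$th difference of $v_i$ with step $\delta'$. By (13), $v_i(x)^2$ is at most $(\delta'/h)^{2q-1}$ times the sum of $|\Delta_{h,2}^qv_i|^2$ over the grid column through $x$. In each column, $v_i$ is nonzero at no more than four vertices of $X$. So (12) gives
$$|v_i|_{X\cap\operatorname{supp}u}\le C(\delta/h)^\gamma h^{q-d/2}\|v_i\|_q.\tag{21}$$

Take any decomposition $I_hu=\sum_{i\ge0}v_i$ and pair it with $u$ on $X$. By (20), (21) and bounded overlap,
$$h^{d-1}|u|_X^2\le C\delta^{2q-1}\sum_{i\ge0}\|v_i\|_q^2 .$$
Together with (14), (17) and (19), this gives $\kappa\ge c(L/\delta)^{2q-1}(1+L/H)$. Since also $\kappa\ge1$, the claim follows. ∎

## 7 Discussion

On the cube, and within the range of its lower bound, Theorem 4 gives the following worst-case orders.

| Regime | Order of $\kappa$ |
|---|---|
| fixed $p\ge q-1$ | $(H/\delta)^{2q-1}(\delta/h)^{q(2q-1)/(p+1)}$ |
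| minimal overlap | $\big(H/((p+1)h)\big)^{2q-1}$ |
| $p\ge q+\log(\delta/h)$ | $1+\big(H/(p\delta)\big)^{2q-1}$ |

For $q=1$ and $p=0$, the first row recovers the known order $H/h$. For $q=p=1$, $h=H^2$ and $\delta\simeq H$, it gives $h^{-1/4}$. In that regime the coarse grid is convergent, and nearly constant iteration counts were observed in [1]. So convergence of the coarse grid does not by itself imply a bounded condition number, although $\sqrt\kappa$ grows only like $h^{-1/8}$ there.

The lower bounds concern particular partitions, and other partitions may do better. The constants depend on the contrast of the coefficients.

Several questions remain open. We have not shown that Theorem 2 is sharp. We have proved that the factor $\mu$ is necessary only for the coarse error, and only in the range of Theorem 3(b). On general clamped polytopes, the rates of $\frac12$ and above in Theorem 1 require a correspondingly smooth extension by zero, which is more than the boundary conditions alone provide.

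## 8 Conclusion

For globally smooth solutions, the power of $H/h$ in the DDG error bound decreases as the degree exceeds the smoothness being used. With natural boundary conditions or on a cube, the coarse grid has effective mesh size at most a constant times $\ell$. A logarithmic degree then gives the conforming rate $(H/p)^{s-q}$. In the parameter ranges of Theorem 3, a fixed Lipschitz interface shows that $\ell$ cannot be reduced, and a re-entrant clamped edge costs exactly one logarithm. The same constructions give matching worst-case bounds for the two-level Schwarz method on the cube.
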